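# Sharp Asymptotic Bounds on the Equilibrium Cost of Adaptive Subsampling in MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive subsampling algorithm of Bardenet, Doucet and Holmes reproduces each Metropolis-Hastings (MH) decision with probability at least $1-\delta$ while reading only some of the $n$ data points. We bound from below the equilibrium cost of every test that subsamples uniformly and gives this guarantee. We also construct a test that matches the bound, constant included, as $n\to\infty$ and then $L=\log(1/\delta)\to\infty$. We assume that the log likelihood ratios are bounded, that no single one dominates, and that, up to contiguity, the data are i.i.d. given the current and proposed states.

When steps are short in a metric defined by the log likelihoods, the optimal cost is $\pi\sqrt{L/2}\;n$ data points per unit of distance travelled by the chain. In a Gaussian example, the guarantee therefore costs order $\sqrt n$ reads per iteration where a known exact sampler needs $O(1)$. For regular well-specified models with a Gaussian random walk at the usual scale, the largest fraction of the data that can be saved is asymptotic to an explicit multiple of $L^{-1/2}$ in dimension one, of $L^{-1}\log L$ in dimension two, and of $L^{-1}$ in higher dimensions.

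## 1 Introduction

Let $\mathcal X=(x_1,\dots,x_n)$ be a dataset with posterior $\pi_n(\theta)\propto p(\theta)\prod_i p(x_i|\theta)$. Without a subscript, $\pi$ denotes the usual constant. From a state $\theta$, MH draws $\theta'\sim q(\cdot|\theta)$ and $u\sim\mathcal U_{(0,1)}$. It moves to $\theta'$ exactly when the *gap*

$$G=W-\log u,\qquad W=\log\frac{\pi_n(\theta')q(\theta|\theta')}{\pi_n(\theta)q(\theta'|\theta)},\tag{1}$$

is positive, which has probability $\alpha=1\wedge e^W$. We assume that $W$ is almost surely finite.

In [2], Bardenet, Doucet and Holmes read the data in random order until the sign of $G$ is known with confidence $1-\delta$. They bound the number $T$ of points read for fixed $\theta,\theta',u$. What matters in a long run is the mean of $T$ at equilibrium, that is, when $\theta\sim\pi_n$. For this they give only a heuristic [2, Section 3.2.2]. They suggest that a suitable proposal could make $T$ small. They also note that, since each point read requires two likelihood evaluations, subsampling beats plain MH only if it reads less than half of the data.

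We determine how far this cost can be reduced by any change of confidence bound or stopping rule. Let $y_i=\log p(x_i|\theta')-\log p(x_i|\theta)$, with mean $\bar y$, and put

$$D=D(\theta,\theta')=\Big(\sum_{i=1}^n(y_i-\bar y)^2\Big)^{1/2}.\tag{2}$$

This is the Euclidean distance between two centred vectors of log likelihoods. It is thus a pseudometric, and $\mathbb E[\alpha D]$ is the mean distance that the chain travels in one iteration. Suppose that $r_n=(\mathbb ED^2)^{1/2}\to0$. Under conditions (A1) and (A2) of Section 3.3, on the dependence and the range of the $y_i$, we prove that

$$\inf_{\text{tests}}\frac{\mathbb ET}{n}=\pi\sqrt{\frac L2}\;\mathbb E[\alpha D]+O\Big(\frac{\log L}{\sqrt L}\Big)r_n+o(r_n),\qquad L=\log\frac1\delta\ge2.\tag{3}$$

So the cost is proportional to the length of the path, and to leading order a proposal can lower it only by moving less. The formula also covers control variates. When $D$ is of order one, the same tools give the largest possible saving in regular models.

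Earlier lower bounds give orders of magnitude only. In [14, Lemma 1], the authors state that the tests of [2] and [11] read the whole dataset with probability bounded away from zero in a Gaussian model. In [10], a large class of subsampling chains is shown to need at least order $n/\log n$ reads per relaxation time, and order $n$ in some cases. In [19], a worst-case lower bound is proved, and attained, for exact stateless minibatch MH. It is of order $nD^2+\sqrt n\,D$ when the range and the standard deviation of the $y_i$ are comparable. Our bound, of order $nD$, is much larger when $D$ is small. On the side of upper bounds, [3] adds Taylor proxies to [2] and argues heuristically that second-order proxies give a nearly constant cost. We find the optimal order for proxies of every degree, expanded at the true parameter.

Several ideas come from sequential analysis. Stopping early while agreeing with a full-sample test was studied through the Brownian bridge in [18]. For Monte Carlo tests, [6] observed that near-ties dominate the mean cost. Change-of-measure lower bounds on stopping times are classical; see [1] for recent i.i.d. results. Our test uses the betting martingales for sampling without replacement of [15, 17], with a geometric grid of bets as in [9]. The main new step is a lower bound that holds conditionally on a typical dataset. We need this form because the posterior depends on the data.

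Section 2 defines the class of tests and constructs ours. Section 3 proves lower and upper bounds for a fixed pair of states and then integrates them at equilibrium. Section 4 applies the results to a Gaussian example and to regular models.

## 2 Subsampled accept/reject tests

### 2.1 Tests with a confidence guarantee

To cover [3] as well, we allow a nonrandom proxy $\wp(x,\theta)$ whose sum over the dataset is available at no cost. The setting of [2] is $\wp=0$. Define

$$y(x)=\log\frac{p(x|\theta')}{p(x|\theta)}-\wp(x,\theta')+\wp(x,\theta),\qquad y_i=y(x_i),$$

and define $D$ by (2). We assume that $|y|\le C$ on the sample space, where $C=C_{\theta,\theta'}>0$ is known and does not depend on the data. We can write

$$G=\sum_{i=1}^ny_i-b,$$

where the threshold $b$ collects the terms that come from $u$, the prior, the proposal and the proxy.

A *test* receives $(\theta,\theta',b)$ and reads points $x_1^*,x_2^*,\dots$ drawn uniformly without replacement. It stops at a time $T\in\{0,\dots,n\}$ and accepts or rejects. It may be randomized, and it may be designed with full knowledge of the model and of the law of the data.

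Fix $\delta\in(0,1/2)$. A test is *$\delta$-correct* if, for every dataset and every input, it decides whether $\sum_iy_i>b$ with error probability at most $\delta$. This is the guarantee given in [2, 3].

Throughout, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$. The letter $A$ denotes absolute constants.

### 2.2 A stopping rule based on betting

Assume $L\ge2$. For $t<n$, write $y_t^*=y(x_t^*)$ and set

$$m_t=\frac{b-\sum_{i\le t}y_i^*}{n-t},\qquad Y_t=n(m_{t-1}-m_t)=\frac{n(y_t^*-m_{t-1})}{n-t},\qquad s_t=\frac t{n-t}.$$

After $t$ draws, the unread values have mean $m_t+G/(n-t)$. Hence, with $\mathcal F_t$ generated by the first $t$ draws,

$$\mathbb E[Y_t\,|\,\mathcal F_{t-1}]=G\,(s_t-s_{t-1}).\tag{4}$$

The test takes a scale $\rho>0$, which affects its cost but not its validity. For $j\in\mathbb Z$, let

$$\lambda_j=\frac{e^{j/L}}\rho,\qquad\delta_j=\frac{\delta}{3(1+|j|)^2},\qquad M_t^{\pm,j}=\prod_{i\le t}(1\pm\lambda_jY_i).$$

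Call $j$ *active* at time $t$ if $4\lambda_jCn\le n-t$. The test is given in Figure 1.

> **BetTest**$(b,C,\delta,\rho)$
>
> For $t=0,1,\dots,n$:
> 1. If $t\ge1$, draw $x_t^*$ without replacement.
> 2. If $t=n$, return the exact decision.
> 3. If $m_t<-C$, accept. If $m_t>C$, reject.
> 4. If $M_t^{+,j}\ge1/\delta_j$ for some active $j$, accept.
> 5. If $M_t^{-,j}\ge1/\delta_j$ for some active $j$, reject.

*Figure 1: The betting test. It stops as soon as it accepts or rejects.*

In Steps 4 and 5 we have $\log M_t^{\pm,j}\le\lambda_jn|m_0-m_t|\le2\lambda_jnC$. So only the $O(L\log n)$ indices with $1/(2nC)\le\lambda_j\le1/(4C)$ need to be tracked.

**Lemma 2.1.** *BetTest is $\delta$-correct for every $n$ and every $\rho>0$.*

*Proof.* Decisions taken in Steps 2 and 3 are always right. If $t\le T$ and $j$ is active at time $t$, then $|m_{t-1}|\le C$, so $|\lambda_jY_t|\le1/2$.

Suppose $G\le0$. By (4), the process $M^{+,j}$, stopped at $T$ or at its last active time, is a nonnegative supermartingale started at $1$. It reaches $1/\delta_j$ with probability at most $\delta_j$, and $\sum_j\delta_j\le\delta$. If $G>0$, argue in the same way with $M^{-,j}$. □

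## 3 Analysis

Sections 3.1 and 3.2 bound the cost of one decision in terms of the standardized gap $\zeta=G/D$. Section 3.3 averages these bounds. Everything except $\delta$ may depend on $n$.

### 3.1 A lower bound for fixed $\theta,\theta'$

A test could be tailored to one particular dataset, by checking each point it reads against a stored list. We therefore prove a bound that holds for most datasets.

**Proposition 3.1.** *Let the $x_i$ be i.i.d. with law $\mu$, under which $y$ has mean $m$ and variance $\sigma^2$. Assume $\varepsilon:=C/(\sigma\sqrt n)\to0$, and let $b=nm+O(\sigma\sqrt n)$ be nonrandom. Fix $\tau\in(0,1)$ and put $s=\tau/(1-\tau)$. Then every sequence of $\delta$-correct tests satisfies*

$$\mathbb P(T\le\tau n\,|\,\mathcal X)\le\delta+\Phi\big(|\zeta|\sqrt s-z\big)+o_P(1).\tag{5}$$

*Proof.* Let $\tilde y=(y-m)/(\sigma\sqrt n)$. Then $|\tilde y|\le2\varepsilon$, $\mu(\tilde y)=0$ and $\mu(\tilde y^2)=1/n$. Chebyshev's inequality gives $\sum_i\tilde y_i^2\to1$, and so $D/(\sigma\sqrt n)\to1$, in probability. We may thus replace $\zeta$ by the tight sequence

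$$\zeta_0(\mathcal X)=\frac{\sum_iy_i-b}{\sigma\sqrt n}.$$

Let $t=\lfloor\tau n\rfloor$. For a multiset $U$ of $t$ points, let $f(U)$ be the probability that the test accepts by time $t$ when its first $t$ draws are $U$ in random order. Let $F(\mathcal X)$ be the average of $f$ over the $t$-subsets of $\mathcal X$. This is the conditional probability of accepting by time $t$. We claim that for all fixed $v,\kappa>0$,

$$\mathbb P\big(\zeta_0\le v-2\kappa,\ F\ge\Phi(v\sqrt s-z)+2\kappa\big)\to0.\tag{6}$$

Applied on finite grids of values of $v$, this gives $F\le\Phi(|\zeta_0|\sqrt s-z)+o_P(1)$. On $\{\zeta_0>0\}$ the test rejects with probability at most $\delta$, so (5) holds there. Changing signs and exchanging acceptance with rejection gives (5) on $\{\zeta_0\le0\}$.

To prove (6), take a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\kappa]$ and $1$ on $[2\kappa,\infty)$. Put

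$$a(\mathcal X)=\chi\big(F(\mathcal X)-\Phi(v\sqrt s-z)\big)\,\chi\big(v-\zeta_0(\mathcal X)\big).$$

This is a symmetric function of the data. It suffices to show that $\mathbb Ea\to0$.

*Step 1: a nearby dataset on which accepting is wrong.* The probability measures $\mu_\pm=(1\pm\tilde y/(2\varepsilon))\mu$ have average $\mu$. Generate each $x_i$ by drawing a fair label $\pm$ and then sampling from $\mu_\pm$.

Let $\eta=2v\varepsilon$. Then $\eta\to0$, and $\eta n\to\infty$ because $\sigma\le C$. Mark each point labelled $+$ independently with probability $\eta$. Form $\mathcal X'$ by replacing each marked point with a fresh draw from $\mu_-$. The pairs $(x_i,x_i')$ are i.i.d., and $x_i'$ has law $(1-v\tilde y)\mu$.

The difference $\zeta_0(\mathcal X')-\zeta_0(\mathcal X)$ has mean $-v$. Since $\mu_\pm\le2\mu$, its variance is at most $4\eta$. Outside an event of vanishing probability, $a(\mathcal X)>0$ therefore implies $\zeta_0(\mathcal X')<0$, and hence $F(\mathcal X')\le\delta$. Writing $U'=(x_1',\dots,x_t')$, exchangeability gives

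$$\mathbb E[a(\mathcal X)f(U')]=\mathbb E[a(\mathcal X)F(\mathcal X')]\le\delta\,\mathbb Ea+o(1).\tag{7}$$

*Step 2: returning the marked points to the unread part.* Let $J$ be the number of marked indices $i\le t$. With probability tending to one, $J\le\eta n$ and at least $(n-t)/4$ of the indices $i>t$ have label $-$. We work on this event, which depends only on the labels and marks.

Choose a set $I$ of $J$ indices uniformly among those $i>t$ with label $-$. Form $V'$ from $(x_i)_{i>t}$ by overwriting the points in $I$ with the $J$ marked points. As a multiset, $U'\cup V'$ is $\mathcal X$ with the points in $I$ resampled from their own conditional law $\mu_-$.

Let $H$ be a symmetric square-integrable function of the data, and let $\mathbb E_iH$ be its average over $x_i\sim\mu$. Apply the Efron-Stein inequality [5] to the coordinates in $I$, conditionally on the labels, the marks and $I$. Given the labels and marks, each index lies in $I$ with probability at most $4\eta/(1-\tau)$. Therefore, on our event,

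$$\mathbb E\big(H(U'\cup V')-H(\mathcal X)\big)^2\le\frac{8\eta}{1-\tau}\sum_{i=1}^n\mathbb E(H-\mathbb E_iH)^2.$$

For $H=\zeta_0$ the sum equals $1$. For $H=F$, let $f^{(k)}$ and $F^{(k)}$ be the parts of order $k$ in the Hoeffding decompositions [8]. Averaging over subsets gives

$$\|F^{(k)}\|_2^2=\frac{\binom tk}{\binom nk}\|f^{(k)}\|_2^2\le\tau^k\|f^{(k)}\|_2^2.$$

The sum is then $\sum_kk\|F^{(k)}\|_2^2\le\max_kk\tau^k\le s$. Since $\eta\to0$, it follows that $a(U'\cup V')-a(\mathcal X)\to0$ in probability.

*Step 3: the law of $(U',V')$.* Given $U'$ and $J$, and up to an event of vanishing probability, $V'$ consists of $B+J$ independent draws from $\mu_+$ and $n-t-B-J$ from $\mu_-$, where $B\sim\mathrm{Bin}(n-t,1/2)$.

We have $J=\eta t/2+o_P(\sqrt n)$. By the local limit theorem for binomials, the conditional law of $B+J$ is within $o_P(1)$ in total variation of $\mathrm{Bin}(n-t,(1+\eta s_t)/2)$. So $(U',V')$, as a pair of multisets, is within $o(1)$ in total variation of two independent i.i.d. samples, with laws $(1-v\tilde y)\mu$ and $(1+vs_t\tilde y)\mu$.

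Write $U=(x_1,\dots,x_t)$. Steps 2 and 3 turn (7) into

$$\mathbb E[a(\mathcal X)f(U)\Lambda]\le\delta\,\mathbb Ea+o(1),\qquad\Lambda=\prod_{i\le t}(1-v\tilde y_i)\prod_{i>t}(1+vs_t\tilde y_i).\tag{8}$$

*Step 4: the Neyman-Pearson lemma.* Expanding the logarithms gives

$$\log\Lambda=-vN_n-\frac{v^2s}2+o_P(1),\qquad N_n=(1+s_t)\sum_{i\le t}\Big(\tilde y_i-\frac1n\sum_{l\le n}\tilde y_l\Big).$$

Given the multiset $\mathcal X$, the points of $U$ form a simple random sample. Its standardized sum is asymptotically normal when $t/n\to\tau\in(0,1)$ and the largest squared deviation is negligible compared with the sum of squared deviations [7]. These conditions hold in probability. So the conditional law of $N_n$ tends in probability to $\mathcal N(0,s)$.

Suppose $\mathbb Ea$ stays bounded away from zero along a subsequence, and reweight $\mathbb P$ by $a/\mathbb Ea$. Under the new law, $N_n$ still tends to $\mathcal N(0,s)$. The mean of $f(U)$ equals that of $F$, which is at least $\Phi(v\sqrt s-z)+\kappa$.

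Take a weak limit point $(f_\infty,N)$ of $(f(U),N_n)$. By (8) and Fatou's lemma,

$$\mathbb E\big[f_\infty e^{-vN-v^2s/2}\big]\le\delta,\qquad\mathbb Ef_\infty\ge\Phi(v\sqrt s-z)+\kappa.$$

But a test of $\mathcal N(-vs,s)$ at level $\delta$ has power at most $\Phi(v\sqrt s-z)$ against $\mathcal N(0,s)$. This contradiction proves (6). □

Integrating (5) over $\tau$ gives

$$\frac{\mathbb E[T|\mathcal X]}n\ge\underline c(\zeta)-o_P(1),\qquad\underline c(w)=\int_0^1\Big(1-\delta-\Phi\Big(|w|\sqrt{\tfrac\tau{1-\tau}}-z\Big)\Big)_+d\tau.\tag{9}$$

The area under this profile is explicit:

$$\int_0^\infty\underline c(w)\,dw=\int_0^1\sqrt{\tfrac{1-\tau}\tau}\,d\tau\int_{-z}^{z}\big(\Phi(z)-\Phi(v)\big)dv=\frac\pi2(1-2\delta)z.\tag{10}$$

### 3.2 An upper bound for fixed $\theta,\theta'$

For $w>0$, let $\omega(w)=\log(2+|\log w|)$. We will use the inequalities

$$\omega(ww')\le\omega(w)+\omega(w'),\qquad\omega(w)\le A(w^{1/2}+w^{-1/2}).\tag{11}$$

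**Proposition 3.2.** *Fix a dataset with $n\ge2$ and an input with $G\ne0$, and let $L\ge2$. BetTest has the following properties.*

*(i) If $|G|>2nC$, then $T=0$. In all cases, with $\lambda_*=|G|/(4D^2+8C|G|)$,*

$$\frac{\mathbb ET}n\le A\big(L+\omega(\rho\lambda_*)\big)\Big(\frac{D^2}{G^2}+\frac C{|G|}\Big).$$

*(ii) Fix $R>0$. As $C/D\to0$, uniformly in $\rho$ and in $0<|\zeta|\le R$,*

$$\frac{\mathbb ET}n\le\frac{2L'}{\zeta^2+2L'}+o(1),\qquad L'=L+6\log L+3\,\omega\Big(\frac{\rho|\zeta|}D\Big).$$

*Proof.* By symmetry, assume $G>0$. If $\lambda_j$ is the largest grid point not exceeding a number $\lambda$, then $1+|j|\le L(2+|\log\rho\lambda|)$. Hence

$$\log(1/\delta_j)\le L+\log3+2\log L+2\omega(\rho\lambda).\tag{12}$$

Let $q_t$ be the mean of $(y_i-\bar y)^2$ over the points still unread after $t$ draws. It bounds the variance of the unread values, so

$$\mathbb E[Y_t^2|\mathcal F_{t-1}]\le K_t(s_t-s_{t-1}),\qquad K_t=\frac n{n-t}\Big((n-t+1)q_{t-1}+\frac{G^2}{n-t+1}\Big).\tag{13}$$

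(i) If $G>2nC$, then $m_0<-C$, and the test stops at once.

In general, let $T'=T\wedge\lfloor n/2\rfloor$. For $1\le t\le T'$, both $m_{t-1}$ and the unread mean lie in $[-C,C]$, so $G/(n-t+1)\le2C$. Also $(n-t+1)q_{t-1}\le D^2$. Thus $K_t\le2D^2+4CG$.

Take $j$ as in (12) with $\lambda=\lambda_*$. Then $\lambda_*/2\le\lambda_j\le1/(8C)$, so $j$ is active up to time $T'$. We have $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. With (4) and (13), this shows that the $t$-th increment of $\log M^{+,j}$ has conditional mean at least $\lambda_jG(s_t-s_{t-1})/2$.

Since $\log M_{T'}^{+,j}\le\log(1/\delta_j)+1$, optional stopping gives

$$\mathbb Es_{T'}\le\frac{2(\log(1/\delta_j)+1)}{\lambda_jG}.$$

The claim follows from (12) and the inequality $T/n\le2s_{T'}$.

(ii) Since $D^2\le nC^2$, we have $n\to\infty$. Fix a small $\kappa>0$ and let $t_*=\lfloor(1-\kappa)n\rfloor$. The process $nq_t$ is a martingale started at $D^2$, and its variance at time $t_*$ is at most $4C^2D^2/\kappa=o(D^4)$.

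Let $T_0$ be the first $t<t_*$ with $K_{t+1}>(1+\kappa)D^2$, and let $T_0=t_*$ if there is none. Kolmogorov's maximal inequality and $G\le RD$ give $\mathbb P(T_0<t_*)\to0$. Set $T'=T\wedge T_0$.

Take $j$ as in (12) with $\lambda=G/D^2$, so that $\lambda_j=\vartheta G/D^2$ for some $\vartheta\in[1-1/L,1]$. Because $\lambda_jC\le RC/D\to0$, the index $j$ is eventually active up to $t_*$, and $\lambda_jY_t\to0$ uniformly for $t\le T'$.

For small $|w|$ we have $\log(1+w)\ge w-(1+\kappa)w^2/2$. The conditional mean of the $t$-th increment of $\log M^{+,j}$ is therefore at least

$$\zeta^2\Big(\vartheta-\frac{(1+\kappa)^2\vartheta^2}2\Big)(s_t-s_{t-1})\ge\frac{\zeta^2}2\big(1-L^{-2}-3\kappa\big)(s_t-s_{t-1}).$$

Moreover, $\log M^{+,j}_{T'}\le\log(1/\delta_j)+o(1)$. For $L\ge2$, (12) implies $\log(1/\delta_j)\le(1-L^{-2})L'$. Optional stopping thus gives

$$\mathbb Es_{T'}\le(1+A\kappa)\frac{2L'}{\zeta^2}$$

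once $C/D$ is small enough.

Now $T'/n=s_{T'}/(1+s_{T'})$ is a concave function of $s_{T'}$. By Jensen's inequality, $\mathbb ET'/n\le2L'/(\zeta^2+2L')+A\kappa$. Finally,

$$T\le T'+\kappa n+1+n\mathbb 1_{\{T_0<t_*\}},$$

and $\kappa$ is arbitrary. □

### 3.3 On the cost at equilibrium

From now on, expectations are taken over the data, $\theta\sim\pi_n$, $\theta'\sim q(\cdot|\theta)$, $u$ and the subsample. Given $(\mathcal X,\theta,\theta')$, the gap has density

$$g\mapsto e^{W-g}\mathbb 1_{\{g>W\}}\le1.\tag{14}$$

Expensive decisions are those with a small gap. The next lemma shows that the density of $|G|$ at zero is the acceptance rate, for any proposal. It refines the familiar observation that reversibility pairs accepted uphill moves with accepted downhill moves; see, for instance, [12].

**Lemma 3.3.** *Let $\phi(\theta,\theta',v)\ge0$ be symmetric in $(\theta,\theta')$. It may depend on $\mathcal X$. Then*

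$$\mathbb E\Big[\alpha\int_0^\infty e^{-v}\phi\,dv\Big]\le\mathbb E\,\phi(\theta,\theta',|G|)\le\mathbb E\Big[\alpha\int_0^\infty e^{v}\phi\,dv\Big].$$

*Proof.* Fix $\mathcal X$. Order a pair of states so that $W\ge0$, and let $\nu=\pi_n(\theta)q(\theta'|\theta)$. The reversed pair has density $\nu e^W$ and log ratio $-W$. Weighted by $\alpha$, the two orders have total density $2\nu$.

By (14), the two orders together give $|G|=v$ the density

$$\nu\big(e^{-v}+e^v\mathbb 1_{\{v<W\}}+e^{W-v}\mathbb 1_{\{v>W\}}\big).$$

For almost every $v$, this lies between $2\nu e^{-v}$ and $2\nu e^v$. Multiply by $\phi$ and integrate over $v$ and over unordered pairs. □

Let $r_n=(\mathbb ED^2)^{1/2}\in(0,\infty)$. We use two assumptions.

**(A1)** There are laws $\mathbb Q_n$ for $(\mathcal X,\theta,\theta')$ under which the $x_i$ are i.i.d. given $(\theta,\theta')$, and the true laws are contiguous to them. That is, $\mathbb Q_n(B_n)\to0$ implies $\mathbb P(B_n)\to0$.

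**(A2)** $(\mathbb EC^2)^{1/2}=o(r_n/\log^2n)$.

Assumption (A1) prevents the states from encoding the dataset. Here are two sufficient conditions.

- The data are generated from the prior and the model, and $q$ does not depend on them. The $x_i$ are then i.i.d. from $p(\cdot|\theta)$ given $(\theta,\theta')$. This needs no regularity and holds in any dimension.
- The Kullback-Leibler divergence of the true law from some $\mathbb Q_n$ of the required form is bounded.

Assumption (A2) is mild, since $C$ is typically of order $D/\sqrt n$. With $\mathcal G=\{C\le D/\log n\}$, it gives

$$\mathbb E[D;\mathcal G^c]\le\log n\;\mathbb EC=o(r_n).\tag{15}$$

**Lemma 3.4.** *Assume (A1) and (A2). For every $R>0$, every sequence of $\delta$-correct tests satisfies*

$$\frac{\mathbb ET}n\ge\mathbb E\big[\underline c(G/D);\,|G|\le RD\big]-o(r_n).$$

*Proof.* Given $(\mathcal X,\theta,\theta')$, let $nc(w)$ be the mean cost of the test with threshold $b=\sum_iy_i-wD$. Put

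$$\mathcal E=\int_{-R}^R\big(\underline c(w)-c(w)\big)_+dw\le2R.$$

By (14), the claimed inequality holds with error $\mathbb E[D\mathcal E]$. By (15) and the Cauchy-Schwarz inequality, it suffices to show that $\mathcal E\mathbb 1_{\mathcal G}\to0$ in probability.

First let the states be nonrandom and the data i.i.d., with the notation of Proposition 3.1. Suppose $\varepsilon\to0$. Apply (9) with $b=nm+\beta\sigma\sqrt n$, and integrate over $\beta\in[-B,B]$ using bounded convergence. Then change variables from $\beta$ to $w=\zeta$. The Jacobian tends to $1$ in absolute value, and for large $B$ the range of $w$ covers $[-R,R]$ with probability close to one. Hence $\mathcal E\to0$ in probability.

Suppose instead that $\varepsilon$ stays bounded away from zero. Since $\mathbb ED^2\le n\sigma^2$, Markov's inequality gives $\mathbb P(\mathcal G)\le(\varepsilon\log n)^{-2}\to0$.

Every sequence of states and data laws has a subsequence of one of these two kinds. So $\mathcal E\mathbb 1_{\mathcal G}\to0$ in probability, uniformly over states and data laws. The convergence therefore holds under $\mathbb Q_n$, and by contiguity under $\mathbb P$. □

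We can now prove the main result.

**Theorem 3.5.** *Assume (A2) and $r_n\to0$.*

*(i) If (A1) holds, then for every $\delta\in(0,1/2)$, every sequence of $\delta$-correct tests satisfies*

$$\frac{\mathbb ET}n\ge\frac\pi2(1-2\delta)\,\Phi^{-1}(1-\delta)\;\mathbb E[\alpha D]-o(r_n).$$

*(ii) If $L\ge2$, BetTest with $\rho=r_n$ satisfies*

$$\frac{\mathbb ET}n\le\pi\sqrt{\frac L2}\;\mathbb E[\alpha D]+A\frac{\log L}{\sqrt L}\,r_n+o(r_n).$$

Since $\mathbb E[\alpha D]\le r_n$ and $(1-2\delta)z=\sqrt{2L}+O(\log L/\sqrt L)$, the two parts together give (3).

*Proof.* (i) The function $\phi=\underline c(v/D)\mathbb 1_{\{v\le RD\}}$ is symmetric in $(\theta,\theta')$. Lemmas 3.3 and 3.4 give

$$\frac{\mathbb ET}n\ge\mathbb E\big[\alpha De^{-RD}\big]\int_0^R\underline c-o(r_n)\ge\big(\mathbb E[\alpha D]-Rr_n^2\big)\int_0^R\underline c-o(r_n).$$

Divide by $r_n$, let $n\to\infty$ and then $R\to\infty$, and use (10).

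(ii) By (11), Jensen's inequality and (A2),

$$\mathbb E[D\,\omega(r_n/D)]\le Ar_n,\qquad\mathbb E[C\,\omega(r_n/C)]=o(r_n/\log n).\tag{16}$$

Fix $R\ge1$. We split $\mathbb ET/n$ according to the size of the gap.

*Small gaps: $|G|\le RD$.* By (14) and (15), the event $\mathcal G^c$ contributes $o(r_n)$. So does the event $\{RD>1\}$, whose probability is at most $R^2r_n^2$. Elsewhere, Proposition 3.2(ii) bounds the conditional mean of $T/n$ by

$$\frac{2L}{\zeta^2+2L}+\frac{2(L'-L)}{\zeta^2+2L}+o(1).$$

By Lemma 3.3, the first term contributes at most

$$\mathbb E\big[\alpha De^{RD};RD\le1\big]\int_0^\infty\frac{2L\,dw}{w^2+2L}\le\pi\sqrt{\frac L2}\;\mathbb E[\alpha D]+o(r_n).$$

For the second term, (11) gives

$$L'-L\le A\big(\log L+\omega(|\zeta|/\sqrt L)+\omega(r_n/D)\big).$$

By (14) and (16), it contributes at most $Ar_n\log L/\sqrt L$. By (14), the third term contributes $o(r_n)$.

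*Intermediate gaps: $RD<|G|\le D^2/C$.* Here $\lambda_*$ lies between $|G|/(12D^2)$ and $|G|/(4D^2)$. Proposition 3.2(i) bounds the conditional mean of $T/n$ by

$$\frac{A\big(L+\omega(|\zeta|)+\omega(r_n/D)\big)}{\zeta^2}.$$

By (11), (14) and (16), this range contributes at most $ALr_n/\sqrt R$.

*Large gaps: $|G|>D^2/C$.* Here $\lambda_*$ lies between $1/(12C)$ and $1/(8C)$. The conditional mean of $T/n$ is at most

$$1\wedge\frac{A\big(L+\omega(r_n/C)\big)C}{|G|},$$

and it vanishes for $|G|>2nC$. By (14), (16) and (A2), this range contributes at most $A\log n\;\mathbb E[C(L+\omega(r_n/C))]=o(r_n)$.

Add the three contributions, and let $n\to\infty$ and then $R\to\infty$. □

## 4 Examples

### 4.1 A Gaussian example

We take the model of [2, Section 4.3], with bounded data. The likelihood is $\mathcal N(\theta,1)$ and the prior is flat. The data are $x_i=\sigma_nz_i$, where the $z_i$ are i.i.d. with mean $0$, variance $1$ and $|z_i|\le B$, and where $n^{-1/2}\le\sigma_n\le1$. The proposal is $\theta'=\theta+\xi/\sqrt n$, with $\xi\sim\mathcal N(0,\varsigma_n^2)$ and $\varsigma_n$ bounded. We assume $\sigma_n\varsigma_n\to0$.

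Let $\mathbb Q_n$ draw $\theta$ from $\mathcal N(0,1/n)$ independently of the data. The divergence of the true law from $\mathbb Q_n$ is $\sigma_n^2/2$, so (A1) holds.

The distance $D$ equals $|\xi|$ times the empirical standard deviation of the data, so $r_n\sim\sigma_n\varsigma_n$. The bound $C=|\theta'-\theta|(B\sigma_n+|\theta+\theta'|/2)$ has $L^2$ norm $O(r_n/\sqrt n)$, so (A2) holds.

Given $\xi$ and $\mathcal X$, we have $W\sim\mathcal N(-\xi^2/2,\xi^2)$, and the mean of $\alpha$ is $2\Phi(-|\xi|/2)$. An integration by parts gives

$$\mathbb E[\alpha D]\sim\sqrt{\frac2\pi}\;\sigma_n\varsigma_n\Big(1-\frac{\varsigma_n}{\sqrt{4+\varsigma_n^2}}\Big).$$

Theorem 3.5 then has three consequences.

*Clustered data.* The heuristic in [2] suggests a cost proportional to $\sigma_n^2n$. For fixed $\varsigma_n$, the optimal mean cost is in fact of order $\sigma_nn$, because rare near-ties dominate it. With $\delta=0.01$ and $\varsigma_n=2$, which gives 50% acceptance, every $\delta$-correct test has $\mathbb ET\ge(1.67-o(1))\sigma_nn$. For comparison, [2] reports about $0.25n$ on Gaussian data with standard deviation $0.1$.

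*Small steps.* Let $\sigma_n=1$ and $\varsigma_n\to0$. Taking $\theta$ as a test function shows that the spectral gap of MH is at most $\varsigma_n^2/2$. Reproducing its decisions for one relaxation time therefore costs at least order $n/\varsigma_n$. This exceeds the order $n$ barrier discussed in [10] by an unbounded factor.

*Comparison with an exact sampler.* Let $\sigma_n=n^{-1/2}$, with $\varsigma_n$ fixed. TunaMH [19, Theorem 2] leaves $\pi_n$ invariant and keeps a constant fraction of the spectral gap. It reads $O(\mathbb E[(nC)^2+nC])=O(1)$ points per iteration. Every $\delta$-correct test reads at least order $\sqrt n$. Thus reproducing individual decisions, even with a fixed error probability, can be polynomially more expensive than preserving the target exactly.

### 4.2 Regular models

We call a fixed model on $\mathbb R^d$ *regular* if the following conditions hold.

- The data are i.i.d. from $p(\cdot|\theta_0)$, and the prior is continuous and positive.
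- Each $\theta$-derivative of $\log p(x|\theta)$ of positive order is bounded uniformly in $x$ and $\theta$.
- The score at $\theta_0$ is centred. Its covariance and the negative expected Hessian both equal the identity, after a linear change of parameter.
- The variable $h=\sqrt n(\theta-\theta_0)$ has moments of all orders bounded in $n$. Its posterior law is within $o_P(1)$ in total variation of $\mathcal N(Z_n,I)$, where $Z_n=n^{-1/2}\sum_i\nabla\log p(x_i|\theta_0)$.

The normal approximation is the Bernstein-von Mises property [16, Chapter 10]. Logistic regression with bounded covariates is the example to keep in mind. We use the proposal $\theta'=\theta+\xi/\sqrt n$, with $\xi\sim\mathcal N(0,\varsigma^2I)$ and $\varsigma$ fixed.

Assumption (A1) holds. Indeed, the true law is within $o(1)$ in total variation of the law under which $h|\mathcal X\sim\mathcal N(Z_n,I)$. The latter has divergence $d/2$ from the law under which $h\sim\mathcal N(0,I)$ independently of the data.

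#### 4.2.1 The largest possible saving without proxies

Let $S(\delta)$ be the supremum of $\limsup_n(1-\mathbb ET/n)$ over all sequences of $\delta$-correct tests.

**Proposition 4.1.** *Consider a regular model with the proposal above and no proxy. As $\delta\to0$,*

$$S(\delta)\sim\begin{cases}\dfrac{\sqrt\pi}{2\varsigma\sqrt L},&d=1,\\[3mm]\dfrac{\log L}{2\varsigma^2L},&d=2,\\[3mm]\Big(\dfrac{d\varsigma^2}8+\dfrac1{(d-2)\varsigma^2}\Big)\dfrac1L,&d\ge3,\end{cases}$$

*and BetTest with $\rho=1$ attains these asymptotics. Moreover, if $d\ge3$ and $\varsigma=2.38/\sqrt d$, then $S(0.01)<0.45$.*

The last statement uses the tolerance of [2] and the standard scaling of [13]. With these settings, no test reaches the break-even point of 50% as $n\to\infty$.

*Proof.* Taylor expansion gives

$$W=\langle\xi,Z_n-h\rangle-\frac{|\xi|^2}2+o_P(1),\qquad D=|\xi|+o_P(1).$$

Hence $(G/D,D)$ converges in law to $(\zeta_\infty,|\xi|)$, where

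$$\zeta_\infty=N-\frac{|\xi|}2-\frac{\log u}{|\xi|}$$

and $N$ is standard normal and independent of $(\xi,u)$.

We may take $C$ proportional to $|\xi|/\sqrt n$. Then $r_n$ is of order one and (A2) holds. Apply Lemma 3.4 and Proposition 3.2(ii), letting $n\to\infty$ and then $R\to\infty$. This gives

$$\mathbb E\frac{\zeta_\infty^2}{\zeta_\infty^2+2L'}\le S(\delta)\le1-\mathbb E\,\underline c(\zeta_\infty)\le\delta+\mathbb E\frac{\zeta_\infty^2}{\zeta_\infty^2+(z+N')_+^2}.\tag{17}$$

Here $L'=L+6\log L+3\omega(|\zeta_\infty|/|\xi|)$, and $N'$ is another independent standard normal variable. The last inequality follows from (9) on writing $\Phi(v-z)=\mathbb P(z+N'<v)$.

Since $\log(|\zeta_\infty|/|\xi|)$ is integrable, the event $\{\omega(|\zeta_\infty|/|\xi|)>\sqrt L\}$ has probability $o(1/L)$. So does $\{|N'|>\sqrt z\}$. Outside these events, both $2L'$ and $(z+N')^2$ equal $(1+o(1))2L$, uniformly. Moreover, $\mathbb E[\zeta_\infty^2/(\zeta_\infty^2+2L)]$ is at least of order $1/L$. Therefore

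$$S(\delta)\sim\mathbb E\frac{\zeta_\infty^2}{\zeta_\infty^2+2L}=\int_0^\infty\frac{4Lw}{(w^2+2L)^2}\,\mathbb P(|\zeta_\infty|>w)\,dw.\tag{18}$$

If $d\ge3$, then

$$\mathbb E\zeta_\infty^2=\mathbb E\Big[\frac{|\xi|^2}4+\frac2{|\xi|^2}\Big]=\frac{d\varsigma^2}4+\frac2{(d-2)\varsigma^2},$$

and dominated convergence gives $S(\delta)\sim\mathbb E\zeta_\infty^2/(2L)$.

If $d\le2$, we use the tail of $\zeta_\infty$. Since $N-|\xi|/2$ has Gaussian tails,

$$\mathbb P(|\zeta_\infty|>w)\sim\mathbb P\Big(|\xi|<\frac{-\log u}w\Big)\sim\begin{cases}\sqrt{2/\pi}\,(\varsigma w)^{-1},&d=1,\\(\varsigma w)^{-2},&d=2.\end{cases}$$

Substituting in (18) gives the first two cases.

For the last claim, note that $\mathbb E\zeta_\infty^2<2.5$ and $z>2.326$. Jensen's inequality in (17) gives

$$S(0.01)\le0.01+\mathbb E\frac{2.5}{2.5+(2.326+N')_+^2}.$$

The integrand is nonincreasing in $N'$. Its upper Riemann sum with nodes $-2,-1.5,\dots,0.5,1$ is less than $0.435$. □

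#### 4.2.2 Taylor proxies

Now let $\wp(x,\cdot)$ be the Taylor polynomial of degree $k\ge1$ of $\log p(x|\cdot)$ at $\theta_0$. Expanding at $\theta_0$, rather than at an estimate of it, is an idealization that keeps the proxy nonrandom.

**Proposition 4.2.** *Consider a regular model with this proxy and the proposal above. Suppose that $\nabla^{k+1}\log p(x|\theta_0)$ is not almost surely constant. Then, for each $\delta\in(0,1/2)$, the smallest mean cost of a $\delta$-correct test is of exact order $n^{1-k/2}$. As $n\to\infty$ and then $\delta\to0$, it is equivalent to*

$$\pi\sqrt{L/2}\;c_k\,n^{1-k/2},\qquad c_k=\lim_nn^{k/2}\,\mathbb E[\alpha D]\in(0,\infty).$$

*Proof.* Put $h'=h+\xi$. By Taylor's theorem, we may take $C$ proportional to $n^{-(k+1)/2}(|h|^{k+1}+|h'|^{k+1})$. By the law of large numbers,

$$n^kD^2=\mathrm{Var}_x\Big(\frac{\nabla^{k+1}\log p(x|\theta_0)\,[h'^{\otimes(k+1)}-h^{\otimes(k+1)}]}{(k+1)!}\Big)+o_P(1).$$

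This variance is a nonzero polynomial in $(h,h')$. The triple $(h,h',\alpha)$ converges in law. In the limit, $(h,h')$ has a density and $\alpha>0$.

The bound $D\le\sqrt n\,C$ and the moment assumption give uniform integrability. So $c_k$ exists and is positive, $r_n$ is of order $n^{-k/2}$, and (A2) holds. Theorem 3.5 now applies. If $L<2$, use BetTest with tolerance $e^{-2}$ for the upper bound. □

A bounded mean cost is thus possible exactly when $k\ge2$, in line with the heuristic of [3]. With $k=1$, every $\delta$-correct test needs order $\sqrt n$ reads. By contrast, the exact sampler of [4] has bounded cost with first-order proxies.

## 5 Conclusion

We have determined the asymptotically optimal equilibrium cost of the guarantee introduced in [2], in two regimes. Under (A1) and (A2), a chain with short steps pays a fixed price per unit of distance travelled. In regular models with a random walk at the usual scale, only a fraction of the data can be saved, and this fraction vanishes with $\delta$ at a rate that depends on the dimension.

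Theorem 3.5(i) holds for every $\delta<1/2$, but the upper and lower constants meet only as $\delta\to0$, and BetTest is not tuned for moderate tolerances. As in [2], equilibrium refers to the ideal MH chain. We have not treated importance sampling with data-dependent weights, nor stored summaries that reach the test other than through its threshold.
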